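# On Estimating the Average Degree with the Fewest Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the nodes of a graph can be sampled with probability proportional to their degree plus a number of our choice. Given bounds $L$ and $U$ on the average degree, Dasgupta, Kumar, and Sarlós estimate it to relative error $\epsilon$, with confidence $1-\delta$, from
$$O\big(\epsilon^{-2}\log(1/\delta)+\log(U/L)\,(\log(1/\delta)+\log\log(U/L))\big)$$
samples. We determine the cost of this task, including its leading constant, for every degree distribution. The expected number of samples used by our estimator is at most
$$(1+o(1))\left(\frac{\ln(1/\delta)}{\Gamma}+\log_2\ln\frac UL\right),$$
where $\Gamma\ge\epsilon^2/8$ is an explicit function of $\epsilon$ and the unknown degree distribution. The $o(1)$ term vanishes as $\delta\to0$, uniformly in all other parameters. We show that the first term cannot be improved for any degree distribution, and that the second cannot be improved in the worst case.

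**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]; G.2.2 [Graph Theory]; G.3 [Probability and Statistics]

**Keywords:** Graph sampling; Average degree; Instance optimality

## 1. INTRODUCTION

The average degree $d$ is a basic statistic of a network, but it is hard to measure by sampling. Uniform samples miss the few hubs that may carry most of the edges. Degree-proportional samples miss the low-degree nodes that may make up most of the population.

Dasgupta, Kumar, and Sarlós [9] avoided both difficulties by *smoothed sampling*, in which a node of degree $x$ has weight $x+c$. Their estimator doubles $c$ until it is comparable to $d$, and then computes a ratio estimate. Write $\ell=\ln(1/\delta)$ and assume $L\le d\le U$. Their main theorem [9, Theorem 17] bounds the number of samples by
$$O\left(\frac{\ell}{\epsilon^2}+\log\frac UL\Big(\ell+\log\log\frac UL\Big)\right).\tag{1}$$
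This leaves open how much the search for $c$ must cost, which $c$ is best, and how many samples a particular network requires. We answer these questions in the same sampling model.

**Our results.** We associate with each degree distribution and each $\epsilon$ a *rate* $\Gamma$, defined by a four-parameter optimization in Section 4.1. For absolute constants $a,C>0$, we prove the following.

(i) Our estimator Certify, which does not know the degree distribution, uses at most
$$(1+C\ell^{-a})\left(\frac{\ell}{\Gamma}+\log_2\ln\frac UL\right)\tag{2}$$
samples in expectation (Theorem 10). On graphs without isolated nodes it does not need $L$ and $U$.

(ii) For every degree distribution with $10L\le d\le U/10$, every correct estimator needs $\max\{1-C\ell^{-a},1/C\}\,\ell/\Gamma$ samples in expectation on some graph with that distribution (Theorem 13). This holds even if the estimator is tailored to the distribution and knows the number of nodes.

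(iii) In the worst case, $(1-2\delta)\log_2\ln(U/L)-O(1)$ samples are necessary (Theorem 14).

We always have $1/\Gamma\le8/\epsilon^2$. More precisely, $1/\Gamma=\Theta(V/\epsilon^2+1/\epsilon)$, where $V<1/4$ measures the irregularity of the degrees. Thus (2) reduces the dependence on the range in (1) exponentially and decouples it from $\delta$. It also replaces the term $O(\ell/\epsilon^2)$ by its optimal value for the given degree distribution. The best $c$ need not be near $d$, and the choice $c=d$ can lose a factor approaching two.

The count in (1) is deterministic. For a direct comparison, we also give an estimator with a fixed budget of $\log_2\ln(U/L)+O(\ell/\epsilon^2)$ samples (Theorem 8).

## 2. RELATED WORK

Three lines of work are relevant: average degree estimation in other access models, estimation from binary responses, and sequential estimation of bounded means.

Feige [14] and Goldreich and Ron [16] studied the problem with uniform node samples; see [13] for a recent treatment. Weighted samples were considered in [23, 4, 5], and random edges with structural queries in [3]. The worst-case bounds in these models are polynomial in the number of nodes. When the graph must be crawled from a seed, the cost depends on the mixing time [2, 7]. For smoothed sampling, we know of no published improvement on (1).

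We observe below that a smoothed sample yields a coin of bias $d/(d+c)$. Given this, a search cost of order $\log\log(U/L)+\ell$ also follows from noisy binary search [19, 17]. A similar doubly logarithmic term occurs in conditional sampling [1]. The coin also links the problem to one-bit estimation [21, 22] and to binary response models, for which Kim, Ahn, and Min [20] obtain optimal leading constants. However, an estimator that keeps only the coin pays the worst-case constant on every graph (Remark 6). Ours does better by using the degrees themselves.

For fixed $c$, the task is to estimate the mean of a bounded variable. Dagum, Karp, Luby, and Ross [8] do this optimally up to a constant factor, and we borrow their pilot estimate of the variance. Our tests are bets in the sense of Waudby-Smith and Ramdas [24]. The duality between the best bet and the nearest alternative is due to Honda and Takemura [18]; see [10] for its use with confidence intervals. Max–min descriptions of sequential sample complexity go back to Chernoff [6], with later developments in [15] and, for problems with several correct answers, in [11].

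To these tools we add the optimization over adaptive choices of $c$, where a concavity property shows that one value of $c$ suffices. We also obtain error terms that are uniform over all graphs and accuracies.

## 3. PRELIMINARIES

Let $G$ be a simple undirected graph with $n$ nodes and at least one edge. Isolated nodes are allowed. Let $\mu(x)$ be the fraction of nodes of degree $x$, so that $d=E_\mu[x]$.

We use the *ideal model* of [9]. At each step the estimator chooses $c\ge0$ and receives a node, together with its degree, from the distribution $\mathcal D_c$. This distribution gives a node of degree $x$ probability $(x+c)/(n(d+c))$. We write $E_c$ for expectation over the degree $x$ of such a sample. Only samples are counted, and arithmetic is exact.

Throughout, $0<\epsilon\le1/2$, $0<\delta\le1/4$, and $U\ge3L>0$. An estimator is *correct* if, on every graph with $L\le d\le U$, its output lies in $[(1-\epsilon)d,(1+\epsilon)d]$ with probability at least $1-\delta$. Put
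$$\rho=\frac{1+\epsilon}{1-\epsilon},\qquad \eta=\ln\rho\in[2\epsilon,2.2\epsilon].$$
The output $(1+\epsilon)s$ is accurate exactly when $s\le d\le\rho s$.

Two positive numbers are *$K$-close* if their ratio lies in $[1/K,K]$. Implicit constants are absolute unless stated otherwise. For $K\ge2$, $\mathrm{poly}(K)$ means $K^{O(1)}$.

For a sample from $\mathcal D_c$ with $c>0$, let $Y=x/(x+c)$. Then
$$E_c[Y]=\frac{d}{d+c}.$$
A *toss at $c$* draws one sample and shows heads with probability $Y$, hence with overall probability $d/(d+c)$. The estimator $\mathsf{Smooth}(r,c)$ of [9] averages $r$ independent copies of $Y$ and returns $c\bar Y/(1-\bar Y)$.

Let $V_c$ be the variance of $Y$ under $\mathcal D_c$, and define
$$V=V_d,\qquad \Lambda=\frac{\eta}{V+\eta}\le1,\qquad g=\Lambda\eta.$$

**LEMMA 1.** *We have $V_c\le2V$ for all $c>0$. If $c$ is $K$-close to $d$, then $V_c\ge V/K^2$. If in addition $|\bar Y-E_cY|\le y/(8K)$ with $y\le2$, then the output of $\mathsf{Smooth}$ is $e^y$-close to $d$.*

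PROOF. Let $p=d/(d+c)$. Since $Y-p=c(x-d)/((x+c)(d+c))$,
$$V_c=\frac{c^2}{(d+c)^3}\,E_\mu\left[\frac{(x-d)^2}{x+c}\right].$$
The ratio $(x+d)/(x+c)$ lies between $1$ and $d/c$. Hence $V_c$ lies between $8p(1-p)^2V$ and $8p^2(1-p)V$, which gives the first two claims.

For the last claim, $p$ and $1-p$ are at least $1/(2K)$. So $\bar Y$ and $1-\bar Y$ have relative errors at most $y/4\le1/2$, and their logarithms have errors at most $y/2$. □

## 4. ESTIMATION IN THE IDEAL MODEL

We first define the rate and then describe an estimator that attains it.

### 4.1 Bets and plans

A *bet* is a triple $(c,t,\lambda)$ with $c,t>0$ and $-1\le\lambda\le c/t$. Its *payoff* and *value* are
$$W(x)=1+\lambda\,\frac{x-t}{x+c},\qquad \varphi=E_c[\ln W].$$
The payoff is monotone between $W(0)=1-\lambda t/c$ and $W(\infty)=1+\lambda$, so it is nonnegative. Moreover,
$$\varphi\le E_c[W]-1=\lambda\,\frac{d-t}{d+c}.\tag{3}$$
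A large product of payoffs is therefore evidence that $d>t$ when $\lambda>0$, and that $d<t$ when $\lambda<0$.

A *plan* is a pair of bets $(c,s,\alpha)$ and $(c,t,-\beta)$ with $s<t$ and $\alpha,\beta\ge0$. Its *width* is $\ln(t/s)$, and its *rate* is the smaller of the two values. We define
$$\Gamma=\sup_{\text{plans of width }\eta}\ \min\left\{E_c\ln\Big(1+\alpha\frac{x-s}{x+c}\Big),\ E_c\ln\Big(1+\beta\frac{t-x}{x+c}\Big)\right\}.$$
This quantity depends only on $\mu$ and $\epsilon$.

### 4.2 Our estimators

The first routine is a binary search on $\ln c$ that makes no attempt to correct errors.

**Algorithm 1** $\mathsf{Bisect}(L,U)$

1. Set $I\leftarrow[\ln L,\ln U]$.
2. While $I$ has length more than $2$, toss at $e^y$, where $y$ is the midpoint of $I$. Keep the upper half of $I$ on heads and the lower half on tails.
3. Return $e^y$, where $y$ is the midpoint of $I$.

The second routine finds a nearly optimal plan. It uses a large integer $k$ and the integers $K=k^{a_1}$ and $K'=K^{a_2}$. The absolute constants $a_1,a_2$ are chosen sufficiently large, in that order. The routine aborts if $\mathsf{Smooth}$ returns $0$.

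**Algorithm 2** $\mathsf{Propose}(L,U,\epsilon,k)$

1. Set $c_0\leftarrow\mathsf{Bisect}(L,U)$ and $c_1\leftarrow\mathsf{Smooth}(K,c_0)$.
2. A trial draws two values $Y,Y'$ from $\mathcal D_{c_1}$ and succeeds with probability $(Y-Y')^2/4+\eta/2$. Let $R$ be the number of trials needed for $k^2$ successes. Set $u\leftarrow\lceil k^2/(R\eta^2)\rceil$.
3. Set $\tilde d\leftarrow\mathsf{Smooth}(Ku,c_1)$.
4. The *candidates* are the plans of width $\eta$ such that:
   - $\ln(c/\tilde d)$, $\ln(s/\tilde d)/\eta$, $\alpha u\eta$, and $\beta u\eta$ are integer multiples of $1/K$;
   - $c$ is $K$-close to $\tilde d$, and $\rho^{-2}\le s/\tilde d\le\rho$;
   - $\alpha,\beta\le K/(u\eta)$, and both payoffs are at least $1/K$ on $[0,\infty)$.
5. For each candidate, estimate its two values by averaging over $K'u$ fresh samples. Its *score* is the smaller estimate.
6. Return a candidate of highest score, that score $\hat r$, and $u$.

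The final estimator tests the proposed plan on fresh samples. Below, $a$ and $\kappa$ are small absolute constants and $k_0$ is a large one.

**Algorithm 3** $\mathsf{Certify}(L,U,\epsilon,\delta)$

Set $k\leftarrow\max\{k_0,\lfloor\ell^a\rfloor\}$. For attempts $i=1,2,\dots$:

1. Run $\mathsf{Propose}$. If it aborts or $\hat r<\kappa/u$, go to the next attempt.
2. Set $\ell_i\leftarrow\ell+iK'$. Draw $T=\lceil(1+4/k)\ell_i/\hat r\rceil$ samples at the plan's value of $c$.
3. If both bets satisfy $\sum_{j\le T}\ln W(x_j)\ge\ell_i$, return $(1+\epsilon)s$.

## 5. PROPERTIES OF OUR ESTIMATORS

We begin by showing that the optimization defining $\Gamma$ is well conditioned on every graph. We then analyze the three routines in order.

### 5.1 Size and stability of the rate

In this subsection $K,k\ge2$ are arbitrary. A bet is *$K$-local* if $c$ is $K$-close to $d$ and $|\ln(t/d)|\le4\eta$. It is *$K$-regular* if, in addition, $|\lambda|\le K\Lambda$ and $W\ge1/K$ on $[0,\infty)$.

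**LEMMA 2.**

*(a) A $K$-local bet with $\varphi\ge0$ has $|\lambda|\le\mathrm{poly}(K)\Lambda$ and $\varphi\le\mathrm{poly}(K)g$.*

*(b) A $K$-regular bet has $E_c[\ln^2W]\le\mathrm{poly}(K)g$.*

*(c) Take a $K$-regular bet with $|\ln(t/d)|\le3\eta$. Change each of $\ln c$, $(\ln t)/\eta$, and $\lambda/\Lambda$ by at most $\zeta\le K^{-C}$, where $C$ is a large constant. The result is a $2K$-regular bet, and the value changes by at most $\mathrm{poly}(K)\zeta g$.*

PROOF. Let $Z=(x-t)/(x+c)=(1+t/c)Y-t/c$. For a $K$-local bet, $|\lambda|$, $|Z|$, and $W$ are at most $\mathrm{poly}(K)$. We have $E_cZ=(d-t)/(d+c)$, so Lemma 1 gives
$$|E_cZ|=O(\eta),\qquad V/K^2\le E_cZ^2\le\mathrm{poly}(K)(V+\eta).$$

(a) On the range of $y=\lambda Z$ we have $\ln(1+y)\le y-y^2/\mathrm{poly}(K)$. Thus
$$0\le\varphi\le O(|\lambda|\eta)-\lambda^2V/\mathrm{poly}(K).$$
It follows that $|\lambda|V\le\mathrm{poly}(K)\eta$. Together with $|\lambda|\le\mathrm{poly}(K)$, this bounds $|\lambda|$ by $\mathrm{poly}(K)\Lambda$. The bound on $\varphi$ now follows from the same display.

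(b) Put $S=E_c[(W-1)^2/W]$. Then $S\le K\lambda^2E_cZ^2\le\mathrm{poly}(K)g$. The claim follows from $\ln^2W\le(W-1)^2/W$.

(c) We first bound the derivatives at a $K$-regular bet. Differentiation gives
$$\partial_\lambda\varphi=E_cZ-\lambda E_c[Z^2/W],\qquad t\,\partial_t\varphi=-\lambda E_c\left[\frac{t}{(x+c)W}\right],$$
$$c\,\partial_c\varphi=\frac{c}{d+c}\big(E_\mu[\ln W+1/W-1]-\varphi\big).$$
The first two are at most $\mathrm{poly}(K)\eta$ and $\mathrm{poly}(K)\Lambda$ in absolute value.

For the third, we have $0\le\ln W+1/W-1\le(W-1)^2/W$, and $\frac c{d+c}E_\mu[f]\le E_c[f]$ for $f\ge0$. Also $\lambda E_cZ-S\le\varphi\le\lambda E_cZ$. Hence the third is at most $\mathrm{poly}(K)g$ in absolute value.

So each derivative in the stated coordinates is at most $\mathrm{poly}(K)g$. Along the segment to the new parameters, $\min\{1+\lambda,1-\lambda t/c\}$ changes by at most $\mathrm{poly}(K)\zeta\le1/(2K)$. Every bet on the segment is therefore $2K$-regular, and integrating along it proves the claim. □

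An optimal plan may have an extreme $c$ or a payoff near zero. Mixing in a small amount of $\mathcal D_d$ repairs both defects.

**LEMMA 3.** *A plan of width at most $2\eta$ and rate $r>0$ has $s<d<t$. There is a plan with the same $s$ and $t$, rate at least $r/(1+1/k)$, and $\mathrm{poly}(k)$-regular bets.*

PROOF. The first claim follows from (3). Let
$$f(x)=x+c,\qquad h(x)=\frac{(d+c)(x+d)}{2kd},$$
and write $f+h=b\,(x+c')$. In both bets replace $c$ by $c'$ and $\lambda$ by $\lambda/b$. The new payoff is $W'=(fW+h)/(f+h)$.

Concavity of the logarithm gives $(f+h)\ln W'\ge f\ln W$. Since $E_\mu[f+h]=(1+1/k)E_\mu[f]$, the new value is at least $\varphi/(1+1/k)$.

Next, $f\le2kh$ on $[0,\infty)$. Thus $W'\ge1/(2k+1)$, which also shows that the new triples are bets. Evaluating $h\le f+h\le(2k+1)h$ at $0$ and as $x\to\infty$ shows that $c'$ is $(2k+1)$-close to $d$. Lemma 2(a) supplies the bound on $|\lambda/b|$. □

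**THEOREM 4.** *For every graph, $\Gamma=\Theta(g)$ and $\Gamma\ge\epsilon^2/8$. If $\mu$ is fixed and not concentrated on one degree, then*
$$\lim_{\epsilon\to0}\frac{\Gamma}{\epsilon^2}=\frac1{2\sigma^2},\quad\text{where}\quad\sigma^2=\inf_{c>0}\sigma_c^2,\quad\sigma_c^2=\frac{d+c}{d^2}E_\mu\left[\frac{(x-d)^2}{x+c}\right].$$

PROOF. Lemma 3 with $k=2$ and Lemma 2(a) give $\Gamma=O(g)$.

For both lower bounds take $c=d$, $s=d\rho^{-1/2}$, and $t=d\rho^{1/2}$. First let $\alpha=\beta=b\Lambda$ for a small constant $b$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, both values are at least
$$b\Lambda\eta/6-O(b^2\Lambda^2(V+\eta))=\Omega(g).$$

Alternatively, at each endpoint $\tau\in\{s,t\}$ take $\lambda=(d-\tau)/(2\tau)$. Then
$$W=Y\,\frac{d+\tau}{2\tau}+(1-Y)\,\frac{d+\tau}{2d}.$$
Concavity and $E_dY=1/2$ give $\varphi\ge\ln\cosh(\eta/4)$. This is at least $\epsilon^2/8$, because
$$\cosh^2(\eta/4)=\tfrac12\big(1+(1-\epsilon^2)^{-1/2}\big)\ge(1-\epsilon^2)^{-1/4}\ge e^{\epsilon^2/4}.$$

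For the limit, we let constants depend on $\mu$ and $K$. A $K$-regular bet has $\lambda=O(\eta)$, so Taylor expansion gives
$$\varphi=\lambda\frac{d-t}{d+c}-\frac{\lambda^2d^2\sigma_c^2}{2(d+c)^2}+O(\eta^3).$$
The quadratic has maximum $(1-t/d)^2/(2\sigma_c^2)$. This is attained at some $\lambda=O(\eta)$, which is admissible for small $\epsilon$.

A plan of width $\eta$ has $\min\{1-s/d,\ t/d-1\}\le\epsilon$, with equality when $s=(1-\epsilon)d$. Hence $\liminf\Gamma/\epsilon^2\ge1/(2\sigma_c^2)$ for every $c$. By Lemma 3, $\limsup\Gamma/\epsilon^2\le(1+1/k)/(2\sigma^2)$ for every $k$. □

**LEMMA 5.** *There is a constant $C$ such that, for $0\le\zeta\le k^{-C}$, every plan of width $(1+\zeta)\eta$ has rate at most $(1+1/k)^2\Gamma$.*

PROOF. Suppose the rate is $r>0$. Apply Lemma 3, and then decrease $\ln t$ by $\zeta\eta$. By Lemma 2(c) and Theorem 4, the second step loses at most $\Gamma/k$. The resulting plan has width $\eta$, so $r/(1+1/k)-\Gamma/k\le\Gamma$. □

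**REMARK 6.** Suppose that a fraction $q$ of the nodes is isolated and the others have a common degree. With $B=1/(1-q)$ and $y=c/d$,
$$\sigma_c^2=\frac{(B-1)(1+y)^2}{y(B+y)}.$$
For $q\le1/2$ this gives $\sigma^2=q/(1-q)$, whereas $\sigma_d^2=4q/(2-q)$. So for small $q$, plans with $c=d$ lose a factor near two.

For $q>1/2$ it gives $\sigma^2=4q^2$, so the constant $8$ in Theorem 4 is best possible. An estimator that sees only tosses behaves identically on all graphs with the same $d$. By Theorem 13, it needs $(8-o(1))\ell/\epsilon^2$ samples on each of them as $\epsilon,\delta\to0$. In contrast, every graph has $2\sigma^2\le2\sigma_d^2=32V<8$.

### 5.2 Accuracy of Bisect

**LEMMA 7.** *$\mathsf{Bisect}$ uses at most $\log_2\ln(U/L)$ samples. If $y_0$ is the distance from $\ln d$ to $[\ln L,\ln U]$, then its output $c_0$ satisfies*
$$E\sqrt{\max\{c_0/d,\ d/c_0\}}\le11e^{y_0/2}.$$

PROOF. The sample count is immediate. On the logarithmic scale, the possible toss points lie on a grid of spacing more than $1$, and each is used at most once. A toss at $e^y$ points away from $\ln d$ with probability at most $e^{-|y-\ln d|}$.

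Suppose $\ln d$ lies outside the final interval. The endpoint nearest to $\ln d$ is either an original endpoint, at distance $y_0$, or a grid point whose toss pointed the wrong way. The midpoint is within distance $1$ of every point of the final interval. So the expectation is at most
$$e^{1/2}\Big(e^{y_0/2}+\sum_y e^{-|y-\ln d|/2}\Big)\le e^{1/2}\Big(e^{y_0/2}+\frac2{1-e^{-1/2}}\Big)\le11e^{y_0/2}.\qquad\square$$

This already improves (1) under a fixed budget.

**THEOREM 8.** *There is a correct estimator that always uses at most $\log_2\ln(U/L)+O(\ell/\epsilon^2)$ samples.*

PROOF. Starting from the output $c_0$ of $\mathsf{Bisect}$, run the up-and-down rule of [12] for $J$ steps: toss at $c_j$, multiply it by $4$ on heads, and divide it by $4$ on tails. Let $r_j=\max\{c_j/d,d/c_j\}$ and $\Phi_j=\max\{\sqrt{r_j},8\}$.

A step moves away from $d$ with probability $1/(1+r_j)$. If $r_j\ge256$, the conditional mean of $\Phi_{j+1}/\Phi_j$ is at most $0.51$. If $16<r_j<256$, it is at most $18/17$. If $r_j\le16$, the ratio equals $1$.

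Let $F$ count the indices $j<J$ with $r_j\ge256$. Then
$$E\big[\Phi_J\,0.51^{-F}(18/17)^{-(J-F)}\big]\le E\Phi_0\le19.$$
Hence $\Pr[F\ge J/2]\le3(0.54)^{J/2}\le\delta/2$ for some odd $J=O(\ell)$.

When $F<J/2$, the median of $c_0,\dots,c_{J-1}$ is $256$-close to $d$. Run $\mathsf{Smooth}$ there with $O(\ell/\epsilon^2)$ samples. Hoeffding's inequality and Lemma 1 with $y=\epsilon/2$ bound its failure probability by $\delta/2$. □

### 5.3 Sample complexity of Propose

Call a run of $\mathsf{Propose}$ *good* if $u=\Theta(1/g)$, $\hat r\ge(1-O(1/k))\Gamma$, and the returned plan has $O(K)$-regular bets and rate at least $\hat r-\Gamma/k$. We set $u=0$ if the run aborts before step 2.

**LEMMA 9.** *If $L\le d\le U$, a run is good with probability $1-O(k^{-2})$. Moreover, $E[u^2]=O(g^{-2})$, and the expected number of samples is at most $\log_2\ln(U/L)+\mathrm{poly}(k)/g$.*

PROOF. Given $c_1$, a trial succeeds with probability $q=(V_{c_1}+\eta)/2$. By Lemma 1, $\eta/2\le q\le V+\eta$, whatever the value of $c_1$. With $r=k^2\ge3$, the negative binomial distribution satisfies
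$$ER=\frac rq,\qquad \mathrm{var}(R)\le\frac r{q^2},\qquad E\left[\frac{(r-1)(r-2)}{(R-1)(R-2)}\right]=q^2.$$
Thus $ER\le2k^2/g$ and $E[u^2]=O(g^{-2})$. There are $\mathrm{poly}(K)$ candidates, so the bound on the cost follows.

Each of the following events fails with probability $O(k^{-2})$, given the preceding ones.

1. The value $c_0$ is $121k^4$-close to $d$, by Lemma 7 and Markov's inequality.
2. The value $c_1$ is $2$-close to $d$, by Lemma 1 and Chebyshev's inequality, if $a_1$ is large.
3. We have $k^2/R\in[q/2,2q]$, by Chebyshev's inequality. Lemma 1 now gives $q=\Theta(V+\eta)$, so $u=\Theta(1/g)$.
4. The value $\tilde d$ is $\rho$-close to $d$. Indeed, the average in step 3 has variance at most $2V/(Ku)=O(\eta^2/K)$, and Lemma 1 applies.

Assume these events. Take a plan of width $\eta$ and rate at least $(1-1/k)\Gamma$, and apply Lemma 3. The new plan has $\mathrm{poly}(k)$-regular bets and $\rho^{-2}<s/\tilde d<\rho$.

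Round this plan to the grid of step 4, keeping its width. Since $u\eta\Lambda=\Theta(1)$, each coordinate in Lemma 2(c) moves by $O(1/K)$. For large $a_1$, the result is a candidate of rate at least $(1-O(1/k))\Gamma$.

Every candidate has $O(K)$-regular bets. By Lemma 2(b), each estimate in step 5 has variance at most $\mathrm{poly}(K)g^2/K'$. For large $a_2$, Chebyshev's inequality and a union bound show that all estimates are within $\Gamma/k$ of their means with probability at least $1-k^{-2}$. The run is then good. □

### 5.4 Sample complexity of Certify

We can now prove the main upper bound.

**THEOREM 10.** *There are absolute constants $a,C>0$ such that $\mathsf{Certify}$ is correct and, on every graph with $L\le d\le U$, uses at most*
$$(1+C\ell^{-a})\left(\frac\ell\Gamma+\log_2\ln\frac UL\right)$$
*samples in expectation.*

PROOF. We first prove correctness. Condition on the plan and on $T$ in attempt $i$. If $d\notin[s,t]$, then by (3) one of the two payoffs has mean at most $1$. By Markov's inequality, its product over the $T$ samples reaches $e^{\ell_i}$ with probability at most $e^{-\ell_i}$. The total probability of an inaccurate output is therefore at most $\delta\sum_{i\ge1}e^{-iK'}\le\delta$.

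Next suppose the proposal is good. For large $k_0$ we have $\hat r\ge\Gamma/2$, and so $\hat r\ge\kappa/u$ for a suitable $\kappa$. Both sums in step 3 have mean at least
$$T(1-2/k)\hat r\ge(1+1/k)\ell_i.$$
By Lemma 2(b), their variances are at most $T\,\mathrm{poly}(K)g\le\mathrm{poly}(K)\ell_i$. The test thus fails with probability at most $\mathrm{poly}(K)/\ell_i\le k^{-2}$, since $\ell_i\ge K'$.

By Lemma 9, attempt $i$ is reached with probability at most $(C_1/k^2)^{i-1}$ for an absolute constant $C_1$. We take $k_0^2\ge2C_1$.

It remains to bound the cost of one test. After a good proposal, $T\le(1+O(1/k))\ell_i/\Gamma+1$. Whenever a test is run, step 1 guarantees $T=O(\ell_iu)$. By the Cauchy–Schwarz inequality and Lemma 9, proposals that are not good contribute at most
$$O(\ell_i)\sqrt{E[u^2]\cdot O(k^{-2})}=O\big(\ell_i/(k\Gamma)\big)$$
to its expected cost.

Adding the cost of $\mathsf{Propose}$ and summing over attempts gives
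$$(1+O(1/k))\left(\frac\ell\Gamma+\log_2\ln\frac UL\right)+\frac{\mathrm{poly}(k)}\Gamma.$$
For small enough $a$, the last numerator is $O(\ell/k)$. Since $1/k=O(\ell^{-a})$, the theorem follows. □

**REMARK 11.** If there are no isolated nodes, each attempt can find its own range with two samples. Let $U$ be the degree of a sample from $\mathcal D_0$. Let $L$ be the minimum of $U$ and the degree of a sample from $\mathcal D_U$.

Then $E[d/U]=1$. Also $E[L/d]\le2$, since $(x+U)\min\{x,U\}\le2xU$. Hence $Ee^{y_0}\le4$, and the expectation in Lemma 7 is at most $22$; that part of the lemma holds for any $L\le U$. Theorem 10 therefore holds with no range as input and with $U/L$ replaced by $3d_{\max}/d_{\min}$.

## 6. LOWER BOUNDS

We first remove the information carried by node identities. Given finitely many graphs and a horizon $T$, replace each graph by many disjoint copies of itself, so that all have the same number $n$ of nodes. Label the nodes uniformly at random.

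Under any $\mathcal D_c$, each node has probability at most $d_{\max}/(dn)$. For large $n$, a node repeats within $T$ samples with probability at most $\delta/10$. Until a repeat occurs, each sample has a uniformly random unused label.

The first $T$ steps of any estimator can thus be coupled with a *degree-only simulation*, which generates these labels itself. The coupling fails with probability at most $\delta/10$, even if the estimator knows $n$. A lower bound on the expected cost under random labels also holds for some fixed labeling.

### 6.1 From bets to graphs

The best bet at a threshold $\tau$ identifies a graph that has average degree near $\tau$ and is hard to distinguish from $G$.

Fix $c,\tau>0$, and choose $\lambda$ to maximize the value $\varphi$ of the bet $(c,\tau,\lambda)$. Then $\varphi\ge0$, so its payoff $W$ is positive on the support of $\mu$. On this support, define for $c'\ge0$
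$$\mu'(x)=\frac{(\tau+c)\mu(x)}{(d+c)W(x)},\quad P_{c'}(x)=\frac{(x+c')\mu(x)}{d+c'},\quad Q_{c'}(x)=\frac{(x+c')\mu'(x)}{\tau+c'}.$$

**LEMMA 12.**

*(a) For every $\gamma>0$, there is a graph with average degree within $\gamma$ of $\tau$ on which a sample from $\mathcal D_{c'}$ has degree $x$ with probability at least $(1-\gamma)Q_{c'}(x)$, for all $c'$ and all $x$ in the support of $\mu$.*

*(b) Put $p=d/(d+c')$ and $p_0=d/(d+c)$. The function $J(p)=E_{c'}\ln(P_{c'}/Q_{c'})$ is concave, and*
$$J(p)\le\varphi\cdot\max\left\{\frac p{p_0},\frac{1-p}{1-p_0}\right\}.$$

*(c) If the bet is $K$-local, then for every $c'$ the variance of $\ln(P_{c'}/Q_{c'})$ under $P_{c'}$ is at most $\mathrm{poly}(K)\varphi$.*

PROOF. First-order optimality gives $E_c[\widetilde W/W]\le1$ for the payoff $\widetilde W$ of any bet $(c,\tau,\tilde\lambda)$. The choices $\tilde\lambda=-1$, $c/\tau$, and $0$ yield, respectively,
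$$\sum_x\mu'(x)\le1,\qquad\sum_xx\mu'(x)\le\tau,\qquad E_c[1/W]\le1.\tag{4}$$

(a) Decrease the masses $\mu'(x)$ slightly, to rational numbers. The total mass is now below $1$ and the first moment is below $\tau$. Add a small rational mass at a large degree to bring the first moment arbitrarily close to $\tau$, and put the remaining mass at degree $0$.

A disjoint union of cliques realizes this distribution. If its mean is $d'$, then $(\tau+c')/(d'+c')\ge\min\{1,\tau/d'\}$. The approximation is therefore uniform in $c'$.

(b) We have $P_{c'}(x)=p\,x\mu(x)/d+(1-p)\mu(x)$, which is affine in $p$. Also,
$$\ln\frac{P_{c'}(x)}{Q_{c'}(x)}=\ln W(x)+\ln\Big(1+p\,\frac{\tau-d}d\Big)-\ln\frac{\tau+c}{d+c}.\tag{5}$$
So $J$ extends to a concave function on $[0,1]$ with $J(p_0)=\varphi$. By (4), $Q_{c'}$ has total mass at most $1$, and hence $J\ge0$. To obtain the bound, write $p_0$ as a convex combination of $p$ and an endpoint of $[0,1]$.

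(c) The mixture formula gives $P_{c'}\le(K+1)P_c$. By (5), the variance is at most $(K+1)E_c\ln^2W$. Since $W\le\mathrm{poly}(K)$, Taylor's theorem for $y+e^{-y}-1$ gives
$$\ln^2W\le\mathrm{poly}(K)(\ln W+1/W-1).$$
By (4), the last bracket has mean at most $\varphi$ under $P_c$. □

### 6.2 Optimality for every degree distribution

**THEOREM 13.** *There are absolute constants $a,C>0$ with the following property. Let $G$ satisfy $10L\le d\le U/10$. For every correct estimator, even one that knows the number of nodes, there is a disjoint union of copies of $G$ on which its sample count $N$ satisfies*
$$EN\ge\max\{1-C\ell^{-a},\ 1/C\}\,\frac\ell\Gamma.$$

PROOF. First let $\ell$ exceed a large constant. Put $k=\lfloor\ell^a\rfloor$ and $T=\lfloor(1-7/k)\ell/\Gamma\rfloor$. Choose an integer $H=\mathrm{poly}(k)$ such that Lemma 5 applies with $\zeta=3/H$.

*The alternatives.* An output $(1+\epsilon)s$ that is accurate for $G$ has $s$ in one of the cells
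$$I_j=[d\rho^{-j/H},\ d\rho^{-(j-1)/H}],\qquad1\le j\le H.$$
Let $s_j=d\rho^{-(j+1)/H}$ and $t_j=d\rho^{1-(j-2)/H}$. Both lie in $[d/9,9d]$, and $\ln(t_j/s_j)=(1+3/H)\eta$. Every output from cell $j$ is inaccurate for all average degrees sufficiently near $s_j$ or $t_j$.

For $1\le h\le k+1$, define $c_h$ by $d/(d+c_h)=h/(k+2)$. This value is $(k+1)$-close to $d$. By (3), the best bets at $(c_h,s_j)$ and $(c_h,t_j)$ have the signs required to form a plan. By Lemma 5, one of them has value $\varphi\le(1+1/k)^2\Gamma$.

Apply Lemma 12 to that bet to obtain a graph $G_{jh}$. Take $\gamma$ so small that $(1-\gamma)^T\ge1/2$, the average degree of $G_{jh}$ lies in $[L,U]$, and all outputs from cell $j$ are inaccurate for it.

*The likelihood ratio.* Run the degree-only simulation for $G$ and these graphs for exactly $T$ steps, padding with samples from $\mathcal D_1$ if it stops early. Let $c'_i$ and $x_i$ be the parameter and the degree at step $i$. Put $p_i=d/(d+c'_i)$, and let $\bar p$ be the average of the $p_i$.

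Let $A_{jh}$ be the event that the simulation stops within $T$ steps, its output is from cell $j$, and $\lfloor k\bar p\rfloor+1=h$. Under $G_{jh}$, this event has probability at most $2\delta$.

Fix $j$ and $h$. Under $G$, write
$$\sum_{i\le T}\ln\frac{P_{c'_i}(x_i)}{Q_{c'_i}(x_i)}=\sum_{i\le T}J(p_i)+M,$$
where $M$ is a sum of martingale differences. On $A_{jh}$, both ratios in Lemma 12(b) are at most $1+2/k$ at $p=\bar p$. By concavity,
$$\sum_iJ(p_i)\le TJ(\bar p)\le T(1+2/k)(1+1/k)^2\Gamma\le(1-2/k)\ell.$$
Lemma 12(c) gives $\mathrm{var}(M)\le\mathrm{poly}(k)\ell$, so $\Pr[M>\ell/k]\le\mathrm{poly}(k)/\ell$.

On the rest of $A_{jh}$, the likelihood under $G$ is at most $2e^{(1-1/k)\ell}$ times that under $G_{jh}$. Hence
$$\Pr\nolimits_G[A_{jh}]\le\mathrm{poly}(k)/\ell+4\delta e^{(1-1/k)\ell}\le\mathrm{poly}(k)/\ell.$$

Sum over $j$ and $h$, and add the probabilities of an inaccurate output and of a failed coupling. For small $a$ this gives
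$$\Pr[N\le T]\le2\delta+\mathrm{poly}(k)/\ell=O(1/k).$$
Therefore $EN\ge(1-O(1/k))(T+1)\ge(1-O(1/k))\ell/\Gamma$.

*Bounded $\ell$.* It remains to show that $EN=\Omega(1/\Gamma)$. Apply Lemma 12 with $c=d$ and $\tau=\rho^2d$. For small $\gamma$, no output is accurate for both $G$ and the resulting graph. Lemma 2(a) and Lemma 12(b) give $J\le2\varphi=O(\Gamma)$.

Take $T=\lfloor b/\Gamma\rfloor$ for a small constant $b$, and then take $\gamma$ small. The relative entropy between the two simulations is at most $O(b)+T\ln(1/(1-\gamma))$. By Pinsker's inequality, their total variation distance is at most $1/10$.

On copies of $G$, the estimator thus returns an accurate output within $T$ steps with probability at most $\delta+2\delta/10+1/10\le0.4$. So $\Pr[N\le T]\le0.65$, and $EN\ge b/(3\Gamma)$. □

### 6.3 The cost of the range

**THEOREM 14.** *Every correct estimator uses at least $(1-2\delta)\log_2\ln(U/L)-O(1)$ samples in expectation on some graph with $L\le d\le U$.*

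PROOF. Let $M=\lfloor\log_4(U/L)\rfloor$. We may assume $M\ge1$. Fix an integer $b>U$. For $1\le j\le M$, take a graph of isolated nodes and $(b+1)$-cliques whose average degree lies in $[4^{j-1}L,\ 1.1\cdot4^{j-1}L]$. Since $\rho\le3$, no output is accurate for two of these graphs. Choose one of them uniformly at random.

With its randomness fixed, the degree-only simulation is a binary decision tree. It has at most $2^T$ leaves of depth at most $T$. Hence $\Pr[N\le T]\le2\delta+2^T/M$. Summing $\Pr[N>T]$ over $0\le T\le\lfloor\log_2M\rfloor$ gives $EN\ge(1-2\delta)\log_2M-2$. □

## 7. CONCLUSIONS

For every degree distribution, the high-confidence cost of estimating the average degree from smoothed samples is $\ln(1/\delta)/\Gamma$. One estimator attains this cost for all distributions at once, with an additional $\log_2\ln(U/L)$ term for the search. Each term has the optimal leading constant as $\delta\to0$, and the optimal order for every $\delta\le1/4$.

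We have not optimized the exponent $a$ or the size of the candidate grid, so the constants hidden in $\mathsf{Propose}$ are large. Finding the true second-order term remains open. Our results concern the ideal model, and it is also open whether a similarly exact rate exists when the samples come from a single random walk.
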